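# A Product Law for Resilient Event-triggered Consensus under Link and Gain Uncertainties

Claude

*Autonomous unpublished manuscript*

***Abstract*— Identical controllable linear agents on a fixed undirected graph are to reach consensus at a prescribed exponential rate through static event-triggered feedback. The design may use only lower and upper bounds on the nonzero Laplacian eigenvalues, with ratio $\kappa$, and its guarantee must not depend on the network size. The link weights fluctuate symmetrically by a relative amount $\varepsilon<1$, and the gain of each agent by a relative amount $\delta<1$, both at arbitrary speed. Either uncertainty alone can be tolerated for every $\kappa$. For agents with a mode slower than the prescribed rate, we show that together they impose a limit on $\varepsilon\delta\sqrt\kappa$, and we determine it up to a factor $1+O(\varepsilon+\delta)$. The limit is $2$ if the gain errors act separately on the input channels. It is $1$ if they can also rotate the input and the agents have two independent slow modes with the same real eigenvalue, as planar vehicles do. Below the limit, we construct a gain, a triggering threshold and a positive minimum inter-event time. Above it, no static gain succeeds with any triggering rule.**

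## I. Introduction

Event-triggered strategies let the agents of a network reach consensus while broadcasting only at selected instants [1], [2]. Amini, Zeinali, Asif and Mohammadi [3] asked for such a strategy with a prescribed convergence rate, resilience to time-varying errors in each agent's control gain, and a design that needs only a few network parameters, chiefly the extreme Laplacian eigenvalues. They propose a matrix inequality, and lower the rate or the resilience level when it is infeasible. This leaves open which specifications can be met at all. Existing work falls short of an answer in three ways.

First, matrix inequality designs provide sufficient conditions. Their failure does not exclude other gains or other triggering rules. Known obstructions, such as the scale fragility of high-order consensus [4], concern a fixed gain on graphs whose connectivity tends to zero. They do not apply when the gain is tuned to the spectrum.

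Second, the link weights in [3] are exact. Uncertain or switching links have their own theory [5], [6], as do uncertain agents on an exact graph [7]. When link and gain fluctuations occur together, scalar integrators still converge [8], but this gives no rate that is uniform in the network size. Such a rate is essential for agents with marginal or unstable modes.

Third, the interaction of the two fluctuations is understood mainly through examples. Alternating weights can create a drift and greatly slow an averaging process or a random walk [9]–[12]. Saloff-Coste and Zúñiga [10, Section 4] asked when time-varying perturbations of a Markov chain preserve its mixing time. The spectral bounds in [10], [13] require a common stationary distribution, or a stability property that is difficult to verify. To our knowledge, no sharp bound on the tolerable perturbation was known.

This paper determines the feasibility boundary for small uncertainties, for the static control law of [3] with relative gain errors. Its contributions are as follows.

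(i) For channel-wise gain errors, a design exists for every rate if
$$\varepsilon\,\operatorname{artanh}(\delta)\sqrt\kappa<2\sqrt{(1-\varepsilon)/(1+\varepsilon)}.$$
If the agents have a mode slower than the desired rate, none exists for $\varepsilon\delta\sqrt\kappa\ge 2\kappa/(1+\kappa)$ (Theorems 2 and 3). Quadratic estimates that are uniform in the network size fail already at $\varepsilon\delta\sqrt\kappa=1$. To reach $2$, we prove an entropy-type inequality for a time average of the adjoint flow.

(ii) For full matrix gain errors, an explicit Riccati design works if
$$\varepsilon\delta\sqrt\kappa<\sqrt{(1-\varepsilon^2)(1-\delta^2)}.$$
If a real slow eigenvalue has two independent eigenvectors, no design exists for $\varepsilon\delta\sqrt\kappa\ge1+2\varepsilon\delta$ (Theorems 1 and 4).

(iii) For continuous-time random walks under the same perturbations, the boundary in (i) separates logarithmic from polynomial worst-case mixing time (Corollary 1).

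## II. Preliminaries and Problem Statement

A network signal $y=(y_1,\dots,y_N)$ has one vector for each agent. An $N\times N$ matrix acts on the agent index, and matrices such as $A$, $B$ and $K$ act on each $y_i$. Table I lists further notation. The letters $c,C$ denote positive constants that are independent of $N$, the graph, the uncertainty signals, the initial state and the time horizon.

TABLE I: Notation.

| Notation | Definition |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm, or the induced matrix norm |
| $\langle y,z\rangle$ | $N^{-1}\sum_i y_i^Tz_i$ |
| $\lVert y\rVert_p$ | $(N^{-1}\sum_i\lvert y_i\rvert^p)^{1/p}$, with $\lVert y\rVert_\infty=\max_i\lvert y_i\rvert$ |
| $\lVert y\rVert_{p,T}$ | $(\int_0^Te^{p\zeta t}\lVert y(t)\rVert_p^p\,dt)^{1/p}$, where $\zeta>0$ is the desired rate |
| $\tilde y=\Pi y$ | $\tilde y_i=y_i-N^{-1}\sum_jy_j$ |

The agents obey
$$\dot x_i=Ax_i+Bu_i,\qquad 1\le i\le N,\tag{1}$$
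where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, the pair $(A,B)$ is controllable, and $B$ has full column rank.

Agent $i$ broadcasts its state at times $0=t^i_0<t^i_1<\cdots$. As in [3], [14], let $\hat x_i(t)=e^{A(t-t^i_k)}x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$, and let $e_i=\hat x_i-x_i$. The control law is
$$u_i=(I+\Delta_i(t))K\,\mathbb X_i,\qquad \mathbb X_i=\sum_jw_{ij}(t)(\hat x_i-\hat x_j).\tag{2}$$
This is the law of [3], with gain perturbation $\Delta_i(t)K$ and uncertain weights. We write $D_i=I+\Delta_i$ and $(Dy)_i=D_iy_i$.

Fix $0<a\le b$ and $\varepsilon,\delta\in[0,1)$, and put $\kappa=b/a$. All uncertainty signals are piecewise continuous.

**Assumption 1.** The nominal weights $w_{ij}=w_{ji}\ge0$ define a connected graph whose Laplacian $L$ has its nonzero eigenvalues in $[a,b]$. The actual weights satisfy $w_{ij}(t)=w_{ji}(t)$ and $|w_{ij}(t)-w_{ij}|\le\varepsilon w_{ij}$. Their Laplacian is $L(t)$.

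**Assumption 2.** The gain errors satisfy $|\Delta_i(t)|\le\delta$. They are called *diagonal* if every $\Delta_i(t)$ is required to be diagonal, and *full* otherwise.

Assumption 1 gives $L_{ii}\le b$. Hence $L_{ii}(t)\le2b$ and $\|L(t)y\|_p\le4b\|y\|_p$ for all $p\ge1$.

A *triggering rule* is any way of choosing event times that do not accumulate in finite time. It may be centralized and may know the uncertainties in advance. A *design* consists of a gain $K$ and a triggering rule.

**Definition 1.** A design is *$\zeta$-resilient* if there is a constant $\eta$ such that
$$\|\tilde x(t)\|_2+\|u(t)\|_2\le\eta\,e^{-\zeta t}\|\tilde x(0)\|_\infty,\qquad t\ge0,\tag{3}$$
for every $N$, every initial state, and all graphs and uncertainties satisfying Assumptions 1 and 2.

Thus, from bounded initial disagreement, the root-mean-square disagreement and control effort decay at rate $\zeta$, uniformly in the network size.

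**Design Objectives:** We wish to decide for which $(\varepsilon,\delta,\kappa)$ a $\zeta$-resilient design exists, and to construct one with a local triggering rule. An eigenvalue $\alpha$ of $A$ is called *slow* if $\operatorname{Re}\alpha>-\zeta$. If all eigenvalues have real part below $-\zeta$, then $K=0$ suffices.

## III. Main Results

***A. Event-triggering as a Small Perturbation***: Our designs use a relative threshold as in [3], with a waiting time $h$ as in [15]:
$$t^i_{k+1}=\inf\{t\ge t^i_k+h:\ |Ke_i(t)|>\phi\,|K\mathbb X_i(t)|\}.\tag{4}$$
If a broadcast changes $\mathbb X_i$, agent $i$ repeats its test at the same instant. The waiting time excludes Zeno behaviour. We require
$$0<\phi\le\frac1{16b},\qquad 0<h\le1,\qquad c_Khe^{\zeta h}\le\phi,\tag{5}$$
where $c_K=2\max_{0\le s\le1}|Ke^{As}B|$. Let $z^0=L(t)K\tilde x$, so that $Dz^0$ is the input that continuous communication would produce.

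**Lemma 1.** Let $2\le p<\infty$. Under (4) and (5), for all $T$,
$$\|u-Dz^0\|_{p,T}\le32b\phi\,\|z^0\|_{p,T}.\tag{6}$$
If also $\|\tilde x\|_{p,T}\le C\|\tilde x(0)\|_p$ for all $T$, then
$$\|\tilde x(t)\|_p+\|u(t)\|_p\le C'e^{-\zeta t}\|\tilde x(0)\|_p,$$
and in particular (3) holds.

*Proof.* Put $z=K\mathbb X=z^0+L(t)Ke$, so that $u=Dz$. Between events,
$$e_i(t)=-\int_{t^i_k}^te^{A(t-s)}Bu_i(s)\,ds.$$
Using this formula during the waiting time, and (4) afterwards, gives
$$|Ke_i(t)|\le\phi|z_i(t)|+c_K\int_{\max(t-h,0)}^t|z_i(s)|\,ds.\tag{7}$$
By Young's inequality and (5), $\|Ke\|_{p,T}\le2\phi\|z\|_{p,T}$. Hence $\|z-z^0\|_{p,T}\le8b\phi\|z\|_{p,T}$, and so $\|z\|_{p,T}\le2\|z^0\|_{p,T}$. Since $|D_i|\le2$, (6) follows.

Under the additional hypothesis, $e^{\zeta t}\tilde x$ and its derivative are bounded in $L^p(0,\infty)$ by a multiple of $\|\tilde x(0)\|_p$. This gives the pointwise bound on $\tilde x$. By (7),
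$$(1-4b\phi)\|z(t)\|_p\le\|z^0(t)\|_p+4bc_K\int_{\max(t-h,0)}^t\|z(s)\|_p\,ds.$$
Hölder's inequality now gives the bound on $u$. Finally, $\|\cdot\|_2\le\|\cdot\|_p\le\|\cdot\|_\infty$. □

***B. Parameter Design for Full Errors***: The first design uses a Lyapunov function that is weighted by a rational function of the nominal Laplacian.

**Theorem 1.** Suppose that
$$\varepsilon^2\delta^2\kappa<(1-\varepsilon^2)(1-\delta^2).\tag{8}$$
Choose $\phi\in(0,1/(16b)]$ so small that $\delta_1=\delta+32b\phi$ satisfies
$$2g:=(1-\varepsilon^2)(1-\delta_1^2)a-\varepsilon^2\delta_1^2b>0.$$
Let $P$ be the positive definite solution of
$$(A+\zeta I)^TP+P(A+\zeta I)-2PBB^TP=-I.$$
Set $K=-g^{-1}B^TP$ and choose $h$ by (5). With rule (4), this design is $\zeta$-resilient for full errors. Moreover, (3) holds with $\|\tilde x(0)\|_2$ on the right.

*Proof.* Put $y=K\tilde x$, $\tau=\delta_1^2b$ and
$$F=\tau L\big(\tau I+(1-\delta_1^2)L\big)^{-1}.$$
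Since $(1-\varepsilon)L\preceq L(t)\preceq(1+\varepsilon)L$, we have $\|(L^\dagger)^{1/2}z^0-L^{1/2}y\|_2\le\varepsilon\|L^{1/2}y\|_2$, where $L^\dagger$ is the pseudo-inverse. Equivalently,
$$\sigma:=\langle z^0,L^\dagger z^0\rangle-2\langle y,z^0\rangle+(1-\varepsilon^2)\langle y,Ly\rangle\le0.$$
Together with $\|Fy+u-z^0\|_2^2\ge0$, this gives
$$2\langle Fy,u\rangle+\|u-z^0\|_2^2-\delta_1^2\|z^0\|_2^2\ \ge\ 2\langle Fy,z^0\rangle-\|Fy\|_2^2-\delta_1^2\|z^0\|_2^2+\tau\sigma.\tag{9}$$

Both $y$ and $z^0$ have zero mean. On the eigenspace of $L$ with eigenvalue $\lambda\in[a,b]$, the matrix $F$ equals $f=\tau/M$, where $M=1-\delta_1^2+\tau/\lambda\ge1$. The contribution of this eigenspace to the right side of (9) is
$$(M-1)\|z^0_\lambda-fy_\lambda\|_2^2+f\big[(1-\varepsilon^2)(1-\delta_1^2)\lambda-\varepsilon^2\tau\big]\|y_\lambda\|_2^2\ \ge\ 2gf\|y_\lambda\|_2^2.$$
By (6), $\|u-z^0\|_{2,T}\le\delta_1\|z^0\|_{2,T}$. Integrating (9) therefore gives
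$$\int_0^Te^{2\zeta t}\big(\langle Fy,u\rangle-g\langle Fy,y\rangle\big)\,dt\ge0.$$

Let $V=\langle F\tilde x,P\tilde x\rangle$. Since $B^TP\tilde x=-gy$,
$$\dot V+2\zeta V=-\langle F\tilde x,\tilde x\rangle-2g\big(\langle Fy,u\rangle-g\langle Fy,y\rangle\big).$$
Hence $\int_0^Te^{2\zeta t}\langle F\tilde x,\tilde x\rangle\,dt\le V(0)$. The nonzero eigenvalues of $F$ differ by a factor of at most $\kappa$, so $\|\tilde x\|_{2,T}^2\le\kappa|P|\,\|\tilde x(0)\|_2^2$. Lemma 1 with $p=2$ completes the proof. □

Condition (8) holds for every $\kappa$ if $\varepsilon=0$ or $\delta=0$.

***C. Parameter Design for Diagonal Errors***: For diagonal errors, the tolerable product is about twice as large. Throughout this subsection we assume
$$\varepsilon\,\hat\delta\,\sqrt\kappa<2\sqrt{\frac{1-\varepsilon}{1+\varepsilon}},\qquad\hat\delta=\operatorname{artanh}\delta.\tag{10}$$

We begin with scalar gains $d_i(t)\in[1-\delta,1+\delta]$ and the adjoint of the consensus flow,
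$$\dot\mu=-L(t)D(t)\mu,\qquad\mu\in\mathbb R^N.\tag{11}$$
This flow preserves positivity and the mean, so it does not increase $\|\mu\|_1$. Nonnegative solutions satisfy $\dot\mu_i\ge-4b\mu_i$.

The key lemma says that mass cannot remain concentrated on a small fraction of the agents. Its proof combines two estimates. The gain errors can sustain relative gradients of $D\mu$ only of order $\delta$. After averaging in time, only a fraction $\varepsilon$ of these gradients remains. The spectral gap then prevents the averaged profile from being concentrated.

**Lemma 2.** There is $q\in(1,2)$, depending only on $a,b,\varepsilon,\delta$, such that every solution of (11) satisfies
$$\|\mu(t)\|_q\le Ce^{-ct}\|\mu(0)\|_q+C\|\mu(0)\|_1.\tag{12}$$

*Proof.* By positivity and continuity of the flow, we may assume $\mu(0)>0$. Put
$$q=1+\gamma,\qquad\nu=D\mu,\qquad S=\|\mu\|_q^q.$$
We shall choose a small $\omega>0$, and then a small $\gamma>0$. The symbol $o(1)$ denotes a quantity that tends to zero as $\gamma\to0$ with $\omega$ fixed, uniformly in $N$, the graph, the uncertainties and the solution.

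Write $\sum_e$ for $N^{-1}$ times the sum over edges $\{i,j\}$, and put $\nabla\nu=\nu_i-\nu_j$. We use a variant of the logarithmic mean, which is a standard tool for the entropy of Markov chains [16]:
$$\Lambda(\nu)=\frac{\gamma(\nu_i-\nu_j)}{\nu_i^\gamma-\nu_j^\gamma}=\int_0^1\big(s\nu_i^\gamma+(1-s)\nu_j^\gamma\big)^{(1-\gamma)/\gamma}ds.$$
The integrand is a concave power mean raised to the power $1-\gamma$. Hence $\Lambda$ is concave in $(\nu_i,\nu_j)$. Define
$$\mathcal E=\gamma^{-1}\langle\nu^\gamma,L(t)\nu\rangle=\sum_ew(t)\frac{(\nabla\nu)^2}{\Lambda(\nu)}.$$

*Step 1: the gain errors.* Let $\sigma_i=(1-d_i^{-\gamma})/\gamma$. These numbers lie in a bounded interval of length $2\hat\delta+o(1)$, and $\mu^\gamma=(1-\gamma\sigma)\nu^\gamma$. Thus
$$\frac{\dot S}{q\gamma}=-\mathcal E+\langle\sigma\nu^\gamma,L(t)\nu\rangle.$$
Orient each edge so that $\nu_i\ge\nu_j$. Then $\nabla(\sigma\nu^\gamma)=\sigma_i\nabla(\nu^\gamma)+\nu_j^\gamma\nabla\sigma$, and the Cauchy–Schwarz inequality gives
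$$\langle\sigma\nu^\gamma,L(t)\nu\rangle\le\gamma\|\sigma\|_\infty\mathcal E+\sqrt{\mathcal EW},\qquad W=\sum_ew(t)\Lambda(\nu)\nu_j^{2\gamma}(\nabla\sigma)^2.$$
Put $\psi=\nu^{q/2}$. Since $\nu_i^\gamma-\nu_j^\gamma\ge\gamma\nu_j^\gamma\log(\nu_i/\nu_j)$,
$$\Lambda(\nu)\nu_j^{2\gamma}\le\nu_j^\gamma\frac{\nu_i-\nu_j}{\log(\nu_i/\nu_j)}\le\nu_j^\gamma\frac{(\sqrt{\nu_i}+\sqrt{\nu_j})^2}4\le\frac{(\psi_i+\psi_j)^2}4.$$

The resulting bound on $W$ is convex in $\sigma$. It is therefore largest when each $\sigma_i$ is an endpoint of its interval. Record these endpoints by signs $s_i=\pm1$. Then
$$W\le(\hat\delta+o(1))^2\sum_{e:\,s_i\ne s_j}w(t)(\psi_i+\psi_j)^2\le(\hat\delta+o(1))^2\langle s\psi,L(t)s\psi\rangle.$$
With $\beta=(1+\varepsilon)\hat\delta^2b$, we obtain
$$\frac{2\dot S}{q\gamma}\le-(1-o(1))\mathcal E+(\beta+o(1))\|\nu\|_q^q.\tag{13}$$
In particular, $S(t+s)\le e^{C\gamma s}S(t)$, with $C$ independent of small $\gamma$.

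Let a bar denote the average $\omega\int_0^\infty e^{-\omega t}(\cdot)\,dt$. Steps 2–4 prove that, for suitable $\omega$ and $\gamma$,
$$S(0)=1,\quad\|\mu(0)\|_1\le\gamma\quad\Longrightarrow\quad\overline S\le1-\gamma.\tag{14}$$
Suppose that the hypotheses of (14) hold but $\overline S>1-\gamma$. Then $\overline S=1+o(1)$. The quantity $Z=\overline{\|\nu\|_q^q}$ is therefore bounded and at least $1-\delta-o(1)$. The average of $\dot S$ is $\omega(\overline S-1)>-\omega\gamma$, so (13) yields
$$\overline{\mathcal E}\le\beta Z+2\omega+o(1).\tag{15}$$

*Step 2: the link errors.* Put $v=\overline\nu$ and
$$\mathcal G=\gamma^{-1}\langle v^\gamma,Lv\rangle=\sum_ew\,\Lambda(v)\big(\gamma^{-1}\nabla(v^\gamma)\big)^2.$$
Averaging (11) gives
$$Lv=\overline{(L-L(t))\nu}+\omega(\mu(0)-\overline\mu).$$
Pairing with $v^\gamma/\gamma$, we get
$$\mathcal G\le\varepsilon\sum_ew\,|\gamma^{-1}\nabla(v^\gamma)|\;\overline{|\nabla\nu|}+R,\qquad R=\frac\omega\gamma\langle\mu(0)-\overline\mu,v^\gamma\rangle.$$
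By the Cauchy–Schwarz inequality in time and the concavity of $\Lambda$,
$$\big(\overline{|\nabla\nu|}\big)^2\le\Lambda(v)\;\overline{(\nabla\nu)^2/\Lambda(\nu)}.$$
Since $w\le w(t)/(1-\varepsilon)$, it follows that $\mathcal G\le\varepsilon\big(\mathcal G\,\overline{\mathcal E}/(1-\varepsilon)\big)^{1/2}+R$. Hence
$$\mathcal G\le\frac{\varepsilon^2}{1-\varepsilon}\,\overline{\mathcal E}+2R.\tag{16}$$

*Step 3: the cost of averaging.* From $\dot\mu_i\ge-4b\mu_i$ we get, for all $t\ge0$,
$$v_i\ge\theta e^{-\omega t}\max\{\mu_i(t),\nu_i(t)\},\qquad\theta=\frac{(1-\delta)\omega}{2(\omega+4b)}.$$
For small $\gamma$, the growth bound on $S$ gives $\overline{\omega tS}\le2$. Using $e^{-\gamma\omega t}\ge1-\gamma\omega t$ and $\|\nu\|_q^q\le4S$, we find
$$\langle\overline\mu,v^\gamma\rangle\ge\theta^\gamma(1-3\gamma),\qquad\|v\|_q^q=\langle\overline\nu,v^\gamma\rangle\ge\theta^\gamma(Z-8\gamma)=Z-o(1).$$
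Also $\|v\|_q\le Z^{1/q}\le3$, so Hölder's inequality gives $\langle\mu(0),v^\gamma\rangle\le3^\gamma$. Therefore
$$R\le\omega\big(3+\log(3/\theta)\big)+o(1).\tag{17}$$

*Step 4: the spectral gap.* The Cauchy–Schwarz inequality, applied to $\int_{v_j}^{v_i}s^{(\gamma-1)/2}ds$, gives the Stroock–Varopoulos bound
$$\gamma^{-1}\nabla v\,\nabla(v^\gamma)\ge4q^{-2}\big(\nabla(v^{q/2})\big)^2.$$
The mean of $v^{q/2}$ is at most $\|v\|_1^{q/2}$, and $\|v\|_1\le2\gamma$. Hence
$$\mathcal G\ge\frac{4a}{q^2}\big(\|v\|_q^q-\|v\|_1^q\big)\ge4aZ-o(1).$$
Combining this with (15)–(17),
$$\Big(4a-\frac{\varepsilon^2\beta}{1-\varepsilon}\Big)Z\le2\omega\Big(\frac{\varepsilon^2}{1-\varepsilon}+3+\log\frac3\theta\Big)+o(1).$$
The coefficient on the left is positive by (10). The first term on the right tends to zero with $\omega$. Choosing $\omega$ and then $\gamma$ small gives a contradiction, which proves (14).

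*Step 5: iteration.* Define $T$ by $e^{-\omega T}=\gamma/2$. If $\overline S\le1-\gamma$, then $S(t)\le1-\gamma/2$ for some $t\le T$. By scaling and shifting time, whenever $\|\mu\|_q\ge\|\mu\|_1/\gamma$, the quantity $S$ falls by the factor $1-\gamma/2$ within time $T$. Over any interval of length $T$, it grows by at most a constant factor.

Given $t$, iterate this from the last time in $[0,t]$ at which $\|\mu\|_q\le\|\mu\|_1/\gamma$, or from time $0$ if there is none. This gives (12). □

The next lemma combines (12) with an overlap estimate, following the weighted-norm proof of Harris' theorem in [17].

**Lemma 3.** Solutions of (11) with zero mean satisfy $\|\mu(t)\|_q\le Ce^{-ct}\|\mu(0)\|_q$. With $p=q/(q-1)$, solutions of $\dot y=-D(t)L(t)y$ satisfy
$$\|\tilde y(t)\|_p\le Ce^{-c(t-s)}\|\tilde y(s)\|_p,\qquad t\ge s.\tag{18}$$

*Proof.* Let $C_0\ge1$ be the constant $C$ in (12). First consider $\mu(0)\ge0$ with $\|\mu(0)\|_1=1$ and $\|\mu(0)\|_q\le8C_0$. By Hölder's inequality, $\mu(0)\ge1/2$ on a fraction at least $s_0=(16C_0)^{-p}$ of the agents.

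Suppose that $\mu(t)\ge\theta$ on a set $U$ containing a fraction $s\in[s_0,3/4]$ of the agents. For $i\notin U$, put $W_i=\sum_{j\in U}w_{ij}\le b$. Then
$$N^{-1}\sum_{i\notin U}W_i=\langle\mathbf 1_U,L\mathbf 1_U\rangle\ge as(1-s)\ge as_0/4.$$
So $W_i\ge as_0/8$ for at least $Nas_0/(8b)$ agents outside $U$. At time $t+1$ these agents have
$$\mu_i\ge(1-\varepsilon)(1-\delta)e^{-4b}\theta\,as_0/8,$$
while those in $U$ have $\mu_i\ge e^{-4b}\theta$. Repeating the argument gives constants $T_0,\theta_0>0$ such that $\mu(T_0)\ge\theta_0$ on at least three quarters of the agents.

Now let $\mu(0)$ have zero mean, with $\|\mu(0)\|_1=2$ and $\|\mu(0)\|_q\le8C_0$. The solutions starting from its positive and negative parts are both at least $\theta_0$ on a common half of the agents at time $T_0$. By scaling, for zero-mean solutions and $T\ge T_0$,
$$\|\mu(0)\|_q\le4C_0\|\mu(0)\|_1\quad\Longrightarrow\quad\|\mu(T)\|_1\le(1-\theta_0/2)\|\mu(0)\|_1.\tag{19}$$

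Fix $T\ge T_0$ with $C_0e^{-cT}\le1/2$, and put $\rho=\theta_0/(2C_0)$. Over $[0,T]$, the norm $\|\mu\|_1+\rho\|\mu\|_q$ decreases by at least $\rho\|\mu(0)\|_q/4$. If the hypothesis of (19) holds, this follows from (12) and (19). Otherwise it follows from (12) and the monotonicity of $\|\mu\|_1$. The norm lies between $\rho\|\mu\|_q$ and $(1+\rho)\|\mu\|_q$, so it contracts by a fixed factor. Iterating, and using (12) between multiples of $T$, proves the first claim.

For (18), let $\mu(\tau)$ be a zero-mean solution of (11) with the time-reversed coefficients $L(t-\tau)$ and $D(t-\tau)$. Then $\langle\mu(\tau),y(t-\tau)\rangle$ is constant, so
$$\langle\mu(0),\tilde y(t)\rangle=\langle\mu(t-s),\tilde y(s)\rangle.$$
Take $\mu(0)=\Pi\xi$ and maximize over $\|\xi\|_q\le1$, using $\|\Pi\xi\|_q\le2$. □

**Theorem 2.** Suppose that (10) holds. For every $\zeta>0$ there are $K,\phi,h$, depending only on $A,B,\zeta,a,b,\varepsilon,\delta$, for which rule (4) gives a $\zeta$-resilient design for diagonal errors.

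*Proof.* We use the classical high-gain decomposition [18]. Choose coordinates $(\xi,\xi')$ in which $B=[0\ \ I]^T$ and $\dot\xi=A_{11}\xi+A_{12}\xi'$. The variable $\xi$ is absent if $m=n$. The pair $(A_{11},A_{12})$ is controllable. Choose $G$ so that all eigenvalues of $A_0=A_{11}+A_{12}G$ have real part below $-\zeta$. With $y=\xi'-G\xi$, the agents obey
$$\dot\xi_i=A_0\xi_i+A_{12}y_i,\qquad\dot y_i=A_1\xi_i+A_2y_i+u_i.$$
Define $K$ by $Kx_i=-ky_i$, and impose (5). Then $z^0=-kL(t)\tilde y$ and
$$\dot y=-kD(t)L(t)y+A_1\xi+A_2y+(u-Dz^0).$$

Since the errors are diagonal, (18) applies to each of the $m$ components of $y$. Rescaling time replaces $c$ by $ck$. For $k\ge\max\{1,2\zeta/c\}$, variation of constants, Young's inequality and (6) give
$$\|\tilde y\|_{p,T}\le C\|\tilde x(0)\|_p+\frac Ck\big(\|\tilde\xi\|_{p,T}+\|\tilde y\|_{p,T}\big)+C\phi\|\tilde y\|_{p,T},$$
$$\|\tilde\xi\|_{p,T}\le C\|\tilde x(0)\|_p+C\|\tilde y\|_{p,T}.$$
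Here $C$ is independent of $k$ and $\phi$. Choose $k$ large, $\phi$ small, and then $h$ by (5). This gives $\|\tilde x\|_{p,T}\le C\|\tilde x(0)\|_p$ for all $T$, and Lemma 1 applies. □

The two designs are collected in Algorithm 1.

---

**Algorithm 1. Size-independent Resilient Event-triggered Consensus.**

D1. If (8) holds, compute $K$ and $\phi$ from Theorem 1.

D2. Otherwise, if the errors are diagonal and (10) holds, take $K$ and $\phi$ from Theorem 2.

D3. Choose $h$ by (5).

E1. Each agent broadcasts at time $0$, applies (2), and broadcasts again according to (4).

---

***D. Limits of Resilience***: The counterexamples alternate rapidly between two admissible configurations. Alternation as a source of drift appears in [9]–[12], and averaging of rapidly switched networks appears in [19]. To cover all gains and triggering rules, we find a mode that the averaged input can hardly affect.

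**Lemma 4.** Let $\alpha$ be a slow eigenvalue. Let $v_1,\dots,v_N$ be row vectors with $v_iA=\alpha v_i$ and $\sum_iv_i=0$. Let $(L^+,D^+)$ and $(L^-,D^-)$ be two admissible constant perturbations of the same graph, and put
$$\rho_j=\frac12\sum_{s=\pm}\sum_iv_iBD_i^sL^s_{ij}.$$
Fix a design and an initial state. Suppose that $\|\tilde x(t)\|_2+\|u(t)\|_2\le He^{-\zeta t}$ whenever the two configurations alternate periodically for equal times. Then
$$\Big|\frac1N\sum_iv_ix_i(0)\Big|\le\frac{H\,\|\rho\|_2}{(1-\varepsilon)(1-\delta)\,a\,(\operatorname{Re}\alpha+\zeta)}.\tag{20}$$

*Proof.* Put $Q=e^{-\alpha t}N^{-1}\sum_iv_ix_i$. Let $s(t)=\pm1$ be the switching signal. For certain constant row vectors $\rho_j'$,
$$\dot Q=\frac1N\sum_j\big(\rho_j+s(t)\rho'_j\big)e^{-\alpha t}K\hat x_j.$$

Fix $T$. The signal $e^{-At}\hat x_j(t)$ is obtained by sampling and holding $e^{-At}x_j(t)$. Gronwall's inequality therefore bounds $x$, $\hat x$ and $u$ on $[0,T]$, independently of the period and the event times. It follows that the total variation of $\hat x$ on $[0,T]$ is also bounded independently of them. Integration by parts shows that the integral of the term containing $s(t)$ tends to zero with the period.

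Since $\sum_j\rho_j=0$, the other term has modulus at most $e^{-t\operatorname{Re}\alpha}\|\rho\|_2\|\Pi K\hat x\|_2$. By (2),
$$\|u\|_2\ge(1-\varepsilon)(1-\delta)a\,\|\Pi K\hat x\|_2.$$
Its integral is thus bounded by the right side of (20). Finally, $|Q(T)|\le H\|v\|_2e^{-(\operatorname{Re}\alpha+\zeta)T}$. Let the period tend to zero, and then let $T\to\infty$. □

**Theorem 3.** Let $A$ have a slow eigenvalue. The following statements hold even if every $\Delta_i(t)$ is a multiple of the identity.

(i) If $\varepsilon\delta\ge2\sqrt\kappa/(1+\kappa)$, no design is $\zeta$-resilient.

(ii) If $\varepsilon\delta\sqrt\kappa\ge1$, no design satisfies Definition 1 with $\|\tilde x(0)\|_2$ in place of $\|\tilde x(0)\|_\infty$.

(iii) Suppose that $\varepsilon\delta>2\sqrt\kappa/(1+\kappa)$ and $A$ has an eigenvalue with positive real part. For every $K$, there is an admissible graph with periodic uncertainties on which the loop with continuous communication ($\hat x=x$) has exponentially growing disagreement.

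*Proof.* Each hypothesis implies $\kappa>1$. Let
$$r_*=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$
Choose a rational $r\in(0,r_*]$, and put $c_{\rm in}=(a+b)/(2(1+r))$ and $c_{\rm out}=rc_{\rm in}$. Then
$$a\le(\sqrt{c_{\rm in}}-\sqrt{c_{\rm out}})^2,\qquad(\sqrt{c_{\rm in}}+\sqrt{c_{\rm out}})^2\le b.\tag{21}$$

*The graph.* Arrange the agents in layers $l=-J,\dots,J$. Layer $0$ has $2N_0$ agents and layer $l\ne0$ has $N_0r^{|l|}$ agents, where $N_0$ is the $J$th power of the denominator of $r$.

Join consecutive layers completely, with equal weights, so that each agent in a layer $l\ne0$ has total weight $c_{\rm in}$ towards layer $0$. Each agent with $|l|<J$ then has total outward weight $c_{\rm out}$. Within layer $0$, join every pair with weight $c_{\rm in}/(2N_0)$.

The spectrum of $L$ comes from three invariant subspaces.

- Vectors with zero sum on each layer give the eigenvalues $c_{\rm in}+c_{\rm out}$ and $c_{\rm in}$.
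- On vectors that are constant on layers and odd in $l$, $L$ is similar to a symmetric tridiagonal matrix with off-diagonal entries $-\sqrt{c_{\rm in}c_{\rm out}}$. Its diagonal entries are $c_{\rm in}+c_{\rm out}$, except for the last, which is $c_{\rm in}$.
- On vectors that are constant on layers and even in $l$, pass to differences between consecutive layers. This removes the zero eigenvalue and gives a matrix of the same kind, with all diagonal entries $c_{\rm in}+c_{\rm out}$.

By (21) and Gershgorin's theorem, all nonzero eigenvalues lie in $[a,b]$.

*The uncertainties.* In configuration $s=\pm1$, give layer $l$ the gain $1+s(-1)^l\delta$. Multiply the weights of its outward links by $1+s(-1)^l\varepsilon$. In the averaged matrix
$$\mathcal M=\tfrac12(D^+L^++D^-L^-),$$
each outward weight is multiplied by $1+\varepsilon\delta$ and each inward weight by $1-\varepsilon\delta$.

*Parts (i) and (ii).* Put $\Gamma=(1+\varepsilon\delta)/(1-\varepsilon\delta)$, and let $\psi_i=\operatorname{sgn}(l)\Gamma^{|l|}$ on layer $l$. We have $\Gamma^l(1+\varepsilon\delta)=\Gamma^{l+1}(1-\varepsilon\delta)$. Hence only the links between layer $0$ and layers $\pm1$ contribute to $\psi^T\mathcal M$. This vector equals $\pm(1+\varepsilon\delta)c_{\rm in}$ on layers $\pm1$ and vanishes elsewhere.

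Let $v$ be a left eigenvector for the slow eigenvalue, and apply Lemma 4 with $v_i=\psi_iv$. Then $\|\rho\|_2\le2b|vB|$. Choose a real unit vector $\xi$ with $v\xi\ne0$.

For (i), take $x_i(0)=\operatorname{sgn}(\psi_i)\xi$ and $H=\eta$. Since $N\le2N_0/(1-r)$, (20) gives
$$C\eta\ge\|\psi\|_1\ge(1-r)\sum_{l=1}^J(\Gamma r)^l.$$
The hypothesis is equivalent to $\Gamma r_*\ge1$. The right side is thus unbounded as $r\to r_*$ and $J\to\infty$.

For (ii), take $x_i(0)=\psi_i\xi$ and $H=\eta\|\psi\|_2$. Then
$$C\eta^2\ge\|\psi\|_2^2\ge(1-r)\sum_{l=1}^J(\Gamma^2r)^l.$$
The hypothesis is now equivalent to $\Gamma^2r_*\ge1$, and the right side is again unbounded.

*Part (iii).* Fix $r$ with $\chi=\Gamma r>1$. Let $f_i=\operatorname{sgn}(l)(1-\chi^{-|l|})$ on layer $l$. Substitution shows that
$$(\mathcal Mf)_i=0\ \text{ for }|l|<J,\qquad0<(\mathcal Mf)_i/f_i\le b\chi^{1-J}\ \text{ for }|l|=J.\tag{22}$$
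On odd vectors that are constant on layers, $\mathcal M$ is represented by an irreducible $J\times J$ matrix with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, this matrix has a positive left eigenvector. Pairing it with (22) shows that its eigenvalue satisfies $0<\lambda\le b\chi^{1-J}$.

The eigenvalues of $A+\lambda BK$ are eigenvalues of the averaged closed-loop matrix $\mathcal A$, taken modulo consensus states. For large $J$, one of them has positive real part. The transition matrix over one period $\tau$ is $I+\tau\mathcal A+O(\tau^2)$. Its spectral radius exceeds one for small $\tau$. □

Errors that rotate the input do more damage, and a ring is enough to show it.

**Theorem 4.** Let $A$ have a real slow eigenvalue of geometric multiplicity at least two, and let the errors be full. Consider a ring with equal nominal weights and an even number $N\ge4$ of agents. If
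$$\tan\frac\pi N\le\frac{\varepsilon\delta}{\sqrt{1-\delta^2}},\tag{23}$$
then no design satisfies (3) for all initial states and admissible uncertainties on this ring, for any $\eta$. In particular, no design is $\zeta$-resilient if $\varepsilon\delta\sqrt\kappa\ge1+2\varepsilon\delta$.

*Proof.* By controllability, $v\mapsto vB$ is injective on the left eigenspace. Its image contains a plane, which we identify isometrically with $\mathbb C$. Put $\beta=\pi/N$, and choose left eigenvectors with $v_jB=e^{2\mathrm i\beta j}$. Their sum is zero.

Define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta=\varepsilon^{-1}\tan\beta$. Condition (23) says that $\sin\vartheta\le\delta$.

Let $w$ be the nominal weight. In configuration $s$, put $\sigma_j=s(-1)^j$ and give link $\{j,j+1\}$ the weight $w(1+\sigma_j\varepsilon)$. Let $D_j^s$ act on row vectors in the plane as multiplication by $e^{\mathrm i\sigma_j\vartheta}\cos\vartheta$, and as the identity on the orthogonal complement. Then $|D_j^s-I|=\sin\vartheta$, and
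$$\sum_kv_kBD_k^sL^s_{kj}=2w\cos\vartheta\;e^{2\mathrm i\beta j}\Big[e^{\mathrm i\sigma_j\vartheta}-e^{-\mathrm i\sigma_j\vartheta}(\cos2\beta+\mathrm i\sigma_j\varepsilon\sin2\beta)\Big].$$
The average of the bracket over $s=\pm1$ is
$$\cos\vartheta\,(1-\cos2\beta)-\varepsilon\sin\vartheta\sin2\beta=0.$$
Thus $\rho=0$. If (3) held, Lemma 4 would give $\sum_jv_jx_j(0)=0$ for every initial state, which is false.

For the last claim, take the least even $N\ge\pi/\arctan(\varepsilon\delta)$. Then $N>4$ and (23) holds. We use the elementary bounds $1/\sin x\le1/x+1/2$ on $(0,\pi/4]$ and $1/\arctan x\le1/x+1/2$ on $(0,1]$. They give
$$\frac1{\sin(\pi/N)}\le\frac1{\varepsilon\delta}+2\le\sqrt\kappa.$$
With $w=b/4$, the nonzero eigenvalues of the ring lie in $[b\sin^2(\pi/N),b]\subseteq[a,b]$. □

**Corollary 1.** Under Assumption 1, let a random walk jump from $i$ to $j$ at rate $d_i(t)w_{ij}(t)$, where $|d_i(t)-1|\le\delta$. If (10) holds, its laws from any two starting points are within total variation distance $CNe^{-ct}$. If $\varepsilon\delta>2\sqrt\kappa/(1+\kappa)$, there are admissible examples with $N\to\infty$ in which this distance exceeds $1/2$ up to time $N^c$.

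*Proof.* The density of the walk solves (11), so the first claim follows from Lemma 3.

For the second, use the graph of Theorem 3(iii), and start two walks in layers $J$ and $-J$. By (22), the expectation of $f$ under the averaged dynamics changes at rate at most $b\chi^{1-J}$. Since $|f|\le1$, the distance is at least $3/4-\chi^{-J}$ until time $\chi^{J-1}/(4b)$. On this interval, the switched dynamics approach the averaged dynamics as the period tends to zero. Finally, $\log N=O(J)$. □

**Remark 1.** Suppose that $A$ has a slow eigenvalue, $\varepsilon\delta\sqrt\kappa\ge1$, and (10) holds. Theorem 2 then provides a design for diagonal errors. By Theorem 3(ii), no quadratic Lyapunov function with condition number bounded in $N$ can certify the rate $\zeta$, even under continuous communication. This includes functions of the form $\sum_i\tilde x_i^TP\tilde x_i$ with $P$ independent of $N$.

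**Remark 2.** In [3], the gain perturbation has an absolute bound $\delta_0$ in the Frobenius norm. That model includes all scalar relative errors up to $\delta_0/\|K\|_F$. If $A$ has a slow eigenvalue and $\varepsilon>2\sqrt\kappa/(1+\kappa)$, Theorem 3(i) therefore forces $\|K\|_F>\varepsilon\delta_0\sqrt\kappa/2$ in any $\zeta$-resilient design. This is a lower bound on the gain norm that [3] seeks to minimize.

## IV. Numerical Example

Consider the vehicles of [3], $\dot r_i=v_i$ and $\dot v_i=-0.5v_i+u_i$, moving in the plane. The eigenvalue $0$ has geometric multiplicity two and is slow for every $\zeta>0$. Table II evaluates the theorems for ten percent uncertainty in both links and gains.

TABLE II: Feasibility for $\varepsilon=\delta=0.1$ and any $\zeta>0$.

| Errors and networks | A design exists | No design exists |
|---|---|---|
| Diagonal errors, all graphs | $\sqrt\kappa\le180$ | $\sqrt\kappa\ge200$ |
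| Full errors, all graphs | $\sqrt\kappa<99$ | $\sqrt\kappa\ge102$ |
| Full errors, one uniform ring | $N\le310$ | $N\ge314$, $N$ even |

A ring of 310 such vehicles can be given any convergence rate. For a ring of 314, no static gain and no triggering rule guarantee (3) at any positive rate.

## V. Conclusion

For static event-triggered feedback on a fixed undirected graph, symmetric link fluctuations and local gain errors are each tolerable at every eigenratio. Together they limit the product $\varepsilon\delta\sqrt\kappa$ whenever the agents have a slow mode. As $\varepsilon,\delta\to0$, the limit tends to $2$ for diagonal errors. It tends to $1$ for full errors when a real slow eigenvalue has two independent eigenvectors.

The upper and lower bounds meet only in this limit, so the exact boundary for large uncertainties remains open. The constants in Theorem 2 are independent of the network size but have not been optimized. The counterexamples use rapidly varying uncertainties and concern the static law (2). Dynamic compensators and uncertainties with bounded rates of change may allow a larger margin.
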